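# The Statistical Complexity of Heavy Atoms: A Core–Halo Law in Position and Momentum Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether the statistical complexity of an atom grows with its nuclear charge $Z$ has been debated on numerical grounds for two decades. We determine the growth of the generalized complexity $C_q$ as $Z\to\infty$ for exact ground states of nonrelativistic neutral atoms. The López-Ruiz–Mancini–Calbet shape complexity $C_1$ is asymptotic to an explicit multiple of $\ln Z$, both in position space and in momentum space. In both spaces, $C_q$ converges for $3/5<q<1$, and it has order $Z^{2q-2}$ for $1<q<2$, order $Z^2/\ln^2Z$ for $q=2$, and order $Z^2$ for $q>2$. We also prove Gadre's law that the two Shannon entropies add up to $\ln Z+\text{const}+o(1)$. The proofs use the uniform bounds on excess charge and ionization energy obtained in a recent preprint.

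## 1 Introduction

Statistical complexity is meant to detect distributions that are spread out and concentrated at the same time. López-Ruiz, Mancini and Calbet (LMC) measured it by a product of disorder and disequilibrium [1]. For a probability density $f$ with Shannon entropy $H_1$, the scale-invariant form of their measure is $e^{H_1}\int f^2$ [2]. Sharma [3] extended it to

$$C_q=e^{H_1}\frac{P_{2q}}{P_q^2},\qquad P_q=\int f^q,$$

and found that, for $q>1$, maximization leads to a minimal core surrounded by a halo. In the continuous case the core must shrink to a point, so the optimum can only be approached along a sequence of densities. Sharma names atoms among the systems that resemble this structure. It is natural to ask whether the sequence of neutral atoms really develops it.

Atoms have long served as a test of complexity measures. Gadre and collaborators proposed that the position and momentum entropies add up to a linear function of $\ln Z$ [4]. Hartree–Fock computations first suggested that complexity does not grow with $Z$ [5]. Other measures then showed a rising trend [6] or a falling one [7], and [7] left the question of growth open. Thomas–Fermi theory cannot settle it, because its position and momentum densities both have $P_2=\infty$.

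Much is known about the exact ground state. Its position density converges weakly on the Thomas–Fermi scale $Z^{-1/3}$ [8, 9] and on the scale $Z^{-1}$ of the innermost electrons [10]. Ivrii obtained $L^1$ approximations on intermediate scales, together with pointwise bounds that are too large to give the order of $P_2$ [11]. The momentum density converges weakly on the Thomas–Fermi scale [12]. The outer atom was analyzed in Hartree–Fock theory by Solovej [13]. For the exact atom, recent preprints of OpenAI bound the excess charge and the ionization energy [14] and give the asymptotics of outer radii and removal energies [15]. The complexity requires more: both densities must be controlled in a strong sense on a number of scales that grows with $Z$.

Let $\rho$ and $\tau$ be the position and momentum densities of any ground state of the nonrelativistic neutral atom. We prove that, as $Z\to\infty$,

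$$\boxed{C_1(\rho)\sim\frac{64}{27\pi^3}\,e^{S}\ln Z,\qquad C_1(\tau)\sim27\,e^{\tilde S}\ln Z,}$$

where $S$ and $\tilde S$ are the entropies of the two Thomas–Fermi profiles. More generally, we determine the order of $C_q$ for every $q>3/5$ and find that it is the same in the two spaces.

This differs from earlier studies of atomic complexity in three ways. First, it concerns the fully correlated ground state. Second, position and momentum are treated through one phase-space law, valid on all scales $Z^{-1}\ll|x|\ll1$. Third, it identifies the source of the growth, which lies in the inner atom for $\rho$ and in the outer atom for $\tau$.

The comparison with successive exterior Thomas–Fermi problems follows the strategy of [13]. Screening in the many-body atom is also the subject of [14, 15], and we claim no priority for the auxiliary estimates of Sections 3 and 4. We prove them because we need a form that is uniform over scales and includes the kinetic energy. From these preprints we use only statement (B) of Section 2.4, on which our main theorems rely.

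Section 2 fixes the notation. Section 3 derives upper bounds, and Section 4 treats the outer atom. Section 5 proves the phase-space law. Section 6 contains the main theorems, and Sections 7 and 8 discuss them.

## 2 Necessary Concepts

### 2.1 Generalized statistical complexity

For a nonnegative integrable $f$ on $\mathbb R^3$, let $P_q(f)=\int f^q$ and let $H_1(f)$ be the Shannon entropy of $f/\int f$. Then

$$C_q(f)=e^{H_1(f)}P_{2q}(f)/P_q(f)^2$$

does not depend on the normalization of $f$.

The letters $c,C$ denote positive constants independent of $Z$ and of the state. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $c\le a/b\le C$ for large $Z$.

### 2.2 Atomic ground states

For a positive integer $Z$, consider

$$\mathsf H_N=\sum_{j=1}^N\Big(-\tfrac12\Delta_j-\frac Z{|x_j|}\Big)+\sum_{i<j}\frac1{|x_i-x_j|}\quad\text{on }\bigwedge^NL^2(\mathbb R^3;\mathbb C^2).$$

Put $E_N=\inf\operatorname{spec}\mathsf H_N$, $E_0=0$, $I_N=E_{N-1}-E_N$ and $E_*=\inf_NE_N$.

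A *state* is a normalized vector $\Psi$ of finite kinetic energy, with any number of electrons. The symbols $\mathbb P$ and $\mathbb E$ refer to the law $|\Psi|^2$ and to any auxiliary randomness. Regard $u(x)=\sqrt N\,\Psi(x,\cdot)$ as a Hilbert-space-valued function of the first position. The position and momentum densities are

$$\rho(x)=\|u(x)\|^2,\qquad\tau(p)=\|\hat u(p)\|^2,$$

where the Fourier transform is unitary. The one-particle density matrix is defined by $\langle f,\gamma f\rangle=\|\int\bar f\cdot u\|^2$ and satisfies $0\le\gamma\le1$.

The *excess energy* and the *screened potential* of a state are

$$\delta(\Psi)=\langle\Psi,\mathsf H_N\Psi\rangle-E_*,\qquad\Phi_\Psi=Z/|x|-\rho*|x|^{-1}.$$

The function $\Phi_\Psi$ is subharmonic away from the origin and vanishes at infinity.

Suppose $\Psi$ has no electrons in an open set and a state $\Xi$ has all its electrons there. The state $\Psi\wedge\Xi$ has energy at least $E_*$, so

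$$\delta(\Psi)+\Big\langle\Xi,\Big[\sum_j\big(-\tfrac12\Delta_j-\Phi_\Psi(x_j)\big)+\sum_{i<j}|x_i-x_j|^{-1}\Big]\Xi\Big\rangle\ge0.\tag{2.2.1}$$

### 2.3 Thomas–Fermi theory

Let $\kappa=2^{3/2}/(3\pi^2)$ and $c_{\rm TF}=\frac3{10}(3\pi^2)^{2/3}$. The Coulomb energy $\mathcal D(f)=\frac12\iint f(x)f(y)|x-y|^{-1}$ satisfies

$$\Big|\int\zeta f\Big|\le\|\nabla\zeta\|_2\,\mathcal D(f)^{1/2}\tag{2.3.1}$$

for compactly supported Lipschitz $\zeta$.

We recall the following facts from [8, 9]. The neutral Thomas–Fermi density has mass $Z$ and solves

$$\rho^{\rm TF}=\kappa\phi_Z^{3/2},\qquad\phi_Z=Z/|x|-\rho^{\rm TF}*|x|^{-1},\qquad\phi_Z(x)=Z^{4/3}\phi_1(Z^{1/3}x).$$

The Sommerfeld solution of $\Delta\phi=4\pi\kappa\phi^{3/2}$ and its density are

$$\phi^{\rm S}=\tfrac{81\pi^2}8|x|^{-4},\qquad\rho^{\rm S}=\tfrac{243\pi}8|x|^{-6}.$$

One has $0<\phi_1\le\min\{|x|^{-1},\phi^{\rm S}\}$, with asymptotic equality at zero and at infinity.

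The two Thomas–Fermi profiles are the probability densities

$$\varrho=\kappa\phi_1^{3/2},\qquad\tilde\varrho(\xi)=2(2\pi)^{-3}\big|\{\phi_1>|\xi|^2/2\}\big|.$$

Both are bounded by $C\min\{|\cdot|^{-3/2},|\cdot|^{-6}\}$. We put $S=H_1(\varrho)$ and $\tilde S=H_1(\tilde\varrho)$. For $1/2<q<2$ we put $A_q=P_q(\varrho)$ and $\tilde A_q=P_q(\tilde\varrho)$.

### 2.4 Results taken from the literature

**(A)** [16] One has $I_N\ge0$, and $\mathsf H_N$ has a ground state if $I_N>0$. For $0\le\Gamma\le1$ and $U\ge0$, the Lieb–Thirring inequality gives $\operatorname{Tr}(-\frac12\Delta-U)\Gamma\ge-C\int U^{5/2}$.

**(B)** [14] There are universal constants $C_0\in\mathbb N$ and $c_0>0$ such that $I_N=0$ for $N>Z+C_0$, and $I_Z\ge c_0$.

**(C)** [17, Theorem 1 and Section 5] Write $h=-\frac12\Delta-\phi_Z=h_+-h_-$, with positive and negative parts $h_\pm\ge0$. The Scott expansions of $E_Z$ and of $\operatorname{Tr}h_-$ imply

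$$E_Z\le-\operatorname{Tr}h_--\mathcal D(\rho^{\rm TF})+CZ^2.$$

**(D)** [10] For neutral ground states, $Z^{-3}\rho(\cdot/Z)$ converges in distributions to $\rho^{\rm H}$. Here $\rho^{\rm H}$ is the sum of the densities of all bound states of $-\frac12\Delta-|x|^{-1}$, including spin. We put $B_q=P_q(\rho^{\rm H})$.

## 3 Analysis of the Screened Potential

### 3.1 A bound valid for all states

By Newton's theorem, the mean of $\Phi_\Psi$ over the sphere $|x-z|=|z|/2$ is at least

$$\Phi_\Psi(z)+\frac2{|z|}\int_{B(z,|z|/4)}\rho.\tag{3.1.1}$$

A nearly maximal potential therefore comes with few nearby electrons. If that potential were very large, we could lower the energy by filling the gaps between them.

**Lemma 1.** *For every $Z$, every state $\Psi$ and every $x\ne0$,*

$$\Phi_\Psi(x)\le C\Big(|x|^{-4}+|x|^{-1}+\sqrt{\delta(\Psi)/|x|}\Big).$$

*Proof.* Let $M$ be a large absolute constant, on which the constants below do not depend. Put $e(r)=M(r^{-7}+r^{-1})$. Let $\Lambda$ be the least number such that

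$$\Phi_\Psi(x)\le\Lambda\sqrt{(e(|x|)+\delta(\Psi))/|x|}$$

for all states and all $x\neq0$. Clearly $\Lambda\le Z$. We assume $\Lambda\ge M$ and derive a contradiction.

Choose $\Psi$ and $z$ such that, with $r=|z|$ and $\mathcal E=e(r)+\delta(\Psi)$,

$$v:=\Phi_\Psi(z)\ge\tfrac12\Lambda\sqrt{\mathcal E/r}.$$

Every state $\Psi'$ then satisfies

$$\Phi_{\Psi'}(x)\le Cv\sqrt{(e(r)+\delta(\Psi'))/\mathcal E},\qquad|x-z|\le r/2.\tag{3.1.2}$$

In particular, (3.1.1) gives $\int_{B(z,r/4)}\rho\le Cvr$. Set

$$a=\pi\sqrt{2/v},\qquad m=1+4\mathcal E/v,\qquad\epsilon=va^3/r^2.$$

We have $v\ge\frac M2\max\{r^{-4},r^{-1}\}$ and $Mr^{-4}\le\mathcal E\le4v^2r/M^2$. Hence

$$a/r+\epsilon+m/(vr)+\epsilon^2v/\mathcal E\le CM^{-1/2}.\tag{3.1.3}$$

*Locating empty balls.* Take a uniformly shifted cubic lattice of spacing $b$, where $b^3=|B(z,r/8)|/m$. Let $\mathcal L$ be its intersection with $B(z,r/8)$. Then

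$$\mathbb E|\mathcal L|=m,\qquad|\mathcal L|\le Cm,\qquad\sum_{y\ne y'\in\mathcal L}|y-y'|^{-1}\le Cm^2/r.$$

Since $(a/b)^3\le C\epsilon$, the balls $B(y,2a)$ with $y\in\mathcal L$ are disjoint and lie in $B(z,r/4)$. The expected number of electrons in their union is at most $C(a/b)^3vr\le Cm\epsilon$.

For $y\in\mathcal L$ and $J\subset\mathcal L$, define

$$\theta_y=\frac\pi2\min\Big\{1,\big(2-\min_j|x_j-y|/a\big)_+\Big\},\qquad\Theta_J=\prod_{y\in J}\cos\theta_y\prod_{y\in\mathcal L\setminus J}\sin\theta_y.$$

Then $\sum_J\Theta_J^2=1$. Choose $J$ with probability $\|\Theta_J\Psi\|^2$, and let $\Psi_J$ be the normalization of $\Theta_J\Psi$. This state has no electron in $B(y,a)$ for $y\in J$. The function $\theta_y$ has Lipschitz constant $\pi/(2a)$ and vanishes when $B(y,2a)$ is empty. Using the IMS localization formula for the second bound, we obtain

$$\mathbb E|\mathcal L\setminus J|\le Cm\epsilon,\qquad\mathbb E\,\delta(\Psi_J)\le\delta(\Psi)+Cmv\epsilon.$$

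*Filling them.* For a fixed lattice, the mean of $\Phi_{\Psi_J}$ is $\Phi_\Psi$. Subharmonicity therefore gives $\mathbb E\sum_{y\in\mathcal L}\Phi_{\Psi_J}(y)\ge mv$. Moreover $\mathbb E|\mathcal L\setminus J|^2\le Cm^2\epsilon$. By (3.1.2), Cauchy–Schwarz and (3.1.3),

$$\mathbb E\sum_{y\in\mathcal L\setminus J}\Phi_{\Psi_J}(y)\le Cmv\sqrt{\epsilon(1+mv\epsilon/\mathcal E)}\le CM^{-1/4}mv.$$

For each $y\in J$, add one electron in the Dirichlet ground state of $B(y,a)$. This orbital is radial and has kinetic energy $v/4$. Averaging (2.2.1) yields

$$0\le\delta(\Psi)+mv\big(\tfrac14-1+CM^{-1/4}\big)\le\mathcal E-\tfrac12mv$$

for large $M$. This contradicts $mv>4\mathcal E$. ∎

### 3.2 Consequences of the stationary equation

From here through Section 4.4, $\Psi$ is a ground state of $\mathsf H_N$ with

$$Z\le N\le Z+C_0,\qquad\delta(\Psi)\le A,\tag{3.2.1}$$

and constants may depend on $A$. Section 4.5 shows that neutral atoms satisfy this with a universal $A$.

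Put $Q(x)=\frac12\langle u(x),\Delta u(x)\rangle$. For almost every $x$, each nonzero spin component $u_s(x)$ is a multiple of an $(N-1)$-electron state. Write its energy as $E_N+\eta_s$ and its screened potential as $\Phi_s$. Then $\eta_s\ge I_N$, and the Schrödinger equation gives

$$Q(x)=\sum_s\|u_s(x)\|^2\big(\eta_s-\Phi_s(x)\big).$$

These states have excess energy at most $A+\eta_s$. Apply Lemma 1 and (3.1.1) to them, and use $C\sqrt{\eta_s/|x|}\le\frac12\eta_s+C'/|x|$. With $w=|x|^{-4}+|x|^{-1/2}$ and the pair density $\rho^{(2)}$, this gives

$$Q(x)\ge\big(\tfrac12I_N-Cw(x)\big)\rho(x)+\frac2{|x|}\int_{B(x,|x|/4)}\rho^{(2)}(x,y)\,dy.\tag{3.2.2}$$

Since also $\Phi_s\le Z/|x|$, we have $Q\ge-U\rho$ with $U=\min\{Z/|x|,Cw\}$. For bounded Lipschitz $\chi$, integration by parts gives

$$\tfrac12\int\|\nabla(\chi u)\|^2+\int\chi^2Q=\tfrac12\int|\nabla\chi|^2\rho.\tag{3.2.3}$$

Finally, $\Delta\rho\ge4Q$ in distributions. Differential inequalities of this kind go back to [18].

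**Lemma 2.** *Assume (3.2.1), and let*

$$\ell(x)=\max\big\{Z^{-1}(1+Z|x|)^{1/2},\ \tfrac14\min(|x|,1)^2\big\}.$$

*Let $n_r$ be the number of electrons in $r\le|x|<2r$. Then, for all $z$ and all $r>0$,*

$$\rho(z)\le C\ell(z)^{-3},\qquad\int_{B(z,\ell(z)/2)}\|\nabla u\|^2\le C\ell(z)^{-2},\qquad(\mathbb En_r^2)^{1/2}\le C(r^{-3}+r^{1/2}).$$

*Proof.* Write $\ell=\ell(z)$. We first check that

$$\ell^2U(z+\ell y)\le C\big(1+|y+z/\ell|^{-1}\big),\qquad|y|\le1.\tag{3.2.4}$$

If the first entry attains the maximum defining $\ell$, this follows from $U\le Z/|x|$ and $Z\ell\le1+|z|/\ell$. Otherwise it follows from $U\le Cw$ and $\ell\le|z|/4$.

Let $n_*=\sup_z\int_{B(z,\ell(z)/2)}\rho$, which is at most $N$. The function $\ell(\cdot)$ has Lipschitz constant $1/2$, so a covering gives $\int_{B(z,\ell)}\rho\le Cn_*$. Take $0\le\chi\le1$ equal to one on $B(z,\ell/2)$ and zero outside $B(z,\ell)$, with $|\nabla\chi|\le2/\ell$. By (3.2.3),

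$$\operatorname{Tr}(-\tfrac12\Delta-U)\chi\gamma\chi\le C\ell^{-2}n_*.$$

Apply the Lieb–Thirring inequality to the potential $(U+L\ell^{-2})1_{B(z,\ell)}$. By (3.2.4), the same trace is at least $\ell^{-2}(L\int\chi^2\rho-C_L)$. Thus $Ln_*\le Cn_*+C_L$, and a large fixed $L$ gives $n_*\le C$.

The function $f(y)=\ell^3\rho(z+\ell y)$ satisfies $-\Delta f\le Wf$ on the unit ball, where $\|W\|_2\le C$ by (3.2.4). The subsolution estimate $f(0)\le C\int_{B(0,1/2)}f$ [19] gives the first assertion. The second then follows from (3.2.3).

For the third, partition the shell into boundedly many sets of diameter less than $r/4$. The number of ordered pairs of electrons in a common set is at least $cn_r^2-n_r$. Use (3.2.2) and (3.2.3) with a cutoff equal to one on the shell and supported in $r/2\le|x|\le4r$. This gives

$$\mathbb En_r^2\le C(r^{-3}+r^{1/2})\,\mathbb E(n_{r/2}+n_r+n_{2r}).$$

The finite number $K=\sup_r(\mathbb En_r^2)^{1/2}/(r^{-3}+r^{1/2})$ therefore satisfies $K^2\le CK$. ∎

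## 4 Reduction to an Exterior Variational Problem

### 4.1 The bulk of the atom

We start with a standard consequence of (C); compare [20]. Let $\mu_0$ be obtained by spreading each electron uniformly over the ball of radius $1/Z$ around it.

**Lemma 3.** *Under (3.2.1),*

$$\operatorname{Tr}h_+\gamma+\operatorname{Tr}h_-(1-\gamma)+\mathbb E\,\mathcal D(\mu_0-\rho^{\rm TF})\le CZ^2.$$

*Proof.* By Newton's theorem, the electron repulsion is at least $\mathcal D(\mu_0)-CNZ$. Averaging $\rho^{\rm TF}*|x|^{-1}$ over a ball $B(x,1/Z)$ lowers it by at most $\int_{B(x,1/Z)}\rho^{\rm TF}(y)|x-y|^{-1}dy\le CZ$. Expanding $\mathcal D(\mu_0)$ around $\rho^{\rm TF}$ therefore gives

$$E_Z\ge E_N\ge\operatorname{Tr}h\gamma-\mathcal D(\rho^{\rm TF})+\mathbb E\,\mathcal D(\mu_0-\rho^{\rm TF})-CZ^2.$$

Now apply (C). ∎

### 4.2 The exterior problem

The error $Z^2$ is too large for the outer atom, where the energy on scale $r$ has order $r^{-7}$. There we compare the electrons with a random Thomas–Fermi solution.

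**Lemma 4.** *Assume (3.2.1). Let $0<r\le r_0(A)$ and $\nu=\pi^2/(2r^3)$. On an extension of the probability space, there are a random function $V$ on $\{|x|>r\}$ and a random variable $\mathcal R\ge0$ with $\mathbb E\mathcal R\le Cr^{1/8}$ such that, with $\sigma=\kappa V_+^{3/2}$,*

$$\Delta V=4\pi\sigma,\qquad V(x)\to-\nu\quad(|x|\to\infty).\tag{4.2.1}$$

*For every Lipschitz $\zeta$ supported in $\{1<|y|<1/r\}$,*

$$r^3\Big|\sum_j\zeta(x_j/r)-\int\zeta(x/r)\,\sigma\Big|\le C\big(\|\nabla\zeta\|_2+\|\nabla\zeta\|_\infty\big)\mathcal R.\tag{4.2.2}$$

*If also $0\le\zeta\le1$, then for every $\epsilon>0$,*

$$\tfrac12\int\zeta(x/r)\|\nabla u\|^2\le(1+\epsilon)\,c_{\rm TF}\,\mathbb E\int\zeta(x/r)\,\sigma^{5/3}+C_\epsilon(1+\|\nabla\zeta\|_\infty)\,r^{-27/4}.\tag{4.2.3}$$

*Proof. Separating the outer electrons.* Put $b=r^{3/2}$. The region $r/2\le|x|<r$ contains at least $cr/b$ disjoint layers of width $4b$. By Lemma 2, one of them, $r'\le|x|<r'+4b$, has an electron number $n'$ with $(\mathbb En'^2)^{1/2}\le Cr^{-11/4}$.

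Let $\theta(x)$ rise linearly in $|x|$ from $0$ at $r'$ to $\pi/2$ at $r'+b$, and be constant on either side. Put $\chi=\sin\theta$. Mark each electron independently with probability $\chi(x_j)^2$, and let $Y$ record the positions and spins of the marked electrons. Let $\Psi_Y$ be the normalization of $\Psi(Y,\cdot)\prod\cos\theta(x_j)$, with the product taken over the unmarked electrons. Write $\delta_Y$ and $\Phi_Y$ for its excess energy and screened potential. This state has no electrons in $|x|>r'+b$, so $\Phi_Y$ is harmonic there.

Put $T[\zeta]=\frac12\int\zeta(x/r)\|\nabla(\chi u)\|^2$ and $T=T[1]$. The IMS formula, applied in every variable, reads

$$T+\mathbb E\Big[\delta_Y-\sum_{y\in Y}\Phi_Y(y)+\sum_{\{y,y'\}\subset Y}\frac1{|y-y'|}\Big]=\delta(\Psi)+\tfrac12\int|\nabla\theta|^2\rho\le Cr^{-6}.\tag{4.2.4}$$

Lemma 1 and the maximum principle give

$$\Phi_Y(x)\le v_Y\,r/|x|\quad(|x|\ge r/2),\qquad v_Y=C\big(r^{-4}+\sqrt{\delta_Y/r}\big).$$

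Summing Lemma 2 over dyadic shells shows that $\sum_{y\in Y}r/|y|$ has $L^2(\mathbb P)$ norm at most $Cr^{-3}$. Thus (4.2.4) implies $T+\mathbb E\delta_Y\le Cr^{-7}+Cr^{-7/2}(\mathbb E\delta_Y)^{1/2}$, and consequently

$$T\le Cr^{-7},\qquad(\mathbb Ev_Y^2)^{1/2}\le Cr^{-4}.$$

Let $Y'\subset Y$ consist of the electrons in $r'+4b\le|x|<1$. Then $\mathbb E|Y'|\le Cr^{-3}$. The sum of $r/|y|$ over the electrons with $|y|\ge1$ has $L^2(\mathbb P)$ norm at most $Cr$. Hence

$$\mathbb E\sum_{y\in Y\setminus Y'}\Phi_Y(y)\le Cr^{-4}(r^{-11/4}+r)\le Cr^{-27/4}.\tag{4.2.5}$$

*Their kinetic energy.* Tile space by cubes of side $b$, with a uniformly random rotation and translation. Spread each point of $Y'$ uniformly over its cube, and average over the tiling. The result is $\mu=\sum_{y\in Y'}\omega(\cdot-y)$, where $\omega\le b^{-3}$ is a radial probability density supported in $B(0,2b)$.

By lattice point counting, the first $n$ Neumann eigenvalues of $-\frac12\Delta$ in a cube, including spin, have sum at least

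$$b^{-2}\big(c_{\rm TF}n^{5/3}-Cn^{4/3}\big)\ge b^{-2}\big((1-r^{1/2})c_{\rm TF}n^{5/3}-Cr^{-1/2}n\big).$$

Let $\zeta$ be any Lipschitz function with $0\le\zeta\le1$. Replacing $\zeta(x/r)$ by its supremum on each cube increases $T[\zeta]$ by at most $Cr^{1/2}\|\nabla\zeta\|_\infty T$. The localized wave functions are antisymmetric in the marked variables. The eigenvalue bound therefore applies for each assignment of these variables to cubes, with $n$ any number not exceeding the count in the cube. Take $n$ to be the number of points of $Y'$ in the cube if the cube lies in the region defining $Y'$.

To include the cubes that meet the boundary of that region, we apply the bound first with the full count of marked electrons in each cube. The eigenvalue sum is nondecreasing in $n$, so we may then lower that count, configuration by configuration, to the number of points of $Y'$. Averaging over tilings and using convexity gives

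$$c_{\rm TF}\,\mathbb E\int\zeta(x/r)\,\mu^{5/3}\le T[\zeta]+C(1+\|\nabla\zeta\|_\infty)\,r^{-13/2}.\tag{4.2.6}$$

*The functional.* For $f\ge0$ supported in $\{|x|\ge r'+2b\}$, define

$$\mathcal F_Y(f)=c_{\rm TF}\int f^{5/3}-\int(\Phi_Y-\nu)f+\mathcal D(f).$$

Harmonicity gives $\int\Phi_Y\mu=\sum_{y\in Y'}\Phi_Y(y)$. By Newton's theorem, the repulsion within $Y'$ is at least $\mathcal D(\mu)-C|Y'|/b$. Thus (4.2.4) and (4.2.5) yield

$$\mathbb E\big[\delta_Y+\mathcal F_Y(\mu)\big]+\Big(T-c_{\rm TF}\,\mathbb E\int\mu^{5/3}\Big)\le Cr^{-27/4}.\tag{4.2.7}$$

Restricting $f$ to the bounded set $\{\Phi_Y>\nu\}$ does not increase $\mathcal F_Y$. The direct method therefore gives a unique minimizer $\sigma$, which depends continuously on $\Phi_Y$. On $\{|x|\ge r'+2b\}$ its Euler–Lagrange equation is

$$\sigma=\kappa V_+^{3/2},\qquad V=\Phi_Y-\nu-\sigma*|x|^{-1}.$$

This proves (4.2.1). It also gives

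$$\mathcal F_Y(\mu)-\mathcal F_Y(\sigma)\ge\mathcal D(\mu-\sigma)+c_{\rm TF}\int\beta,\qquad\beta=\mu^{5/3}-\sigma^{5/3}-\tfrac53\sigma^{2/3}(\mu-\sigma)\ge0.$$

*A trial state.* Let $g$ be the normalized Dirichlet ground state of $B(0,b)$. The coherent state construction of [9] gives a density matrix $0\le\Gamma\le1$ with density $\sigma*g^2$ and kinetic energy $c_{\rm TF}\int\sigma^{5/3}+\nu\int\sigma$. Occupy its eigenfunctions independently, with the eigenvalues as probabilities. The resulting Slater determinants live in $|x|\ge r'+b$, and their mean repulsion is at most $\mathcal D(\sigma*g^2)\le\mathcal D(\sigma)$. Hence (2.2.1) gives

$$\delta_Y+\mathcal F_Y(\sigma)\ge0.$$

Combine this with (4.2.7), and with (4.2.6) for $\zeta=1$. We obtain

$$\mathbb E\,\mathcal D(\mu-\sigma)+\mathbb E\int\beta\le Cr^{-27/4},\qquad T\le c_{\rm TF}\,\mathbb E\int\mu^{5/3}+Cr^{-27/4}.\tag{4.2.8}$$

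Now (4.2.2) follows from (2.3.1), with $\mathcal R=r^{7/2}(\mathcal D(\mu-\sigma)^{1/2}+|Y'|)$.

For (4.2.3), write $T[\zeta]=T-T[1-\zeta]$ and apply (4.2.8) and (4.2.6). Then use $\mu^{5/3}\le(1+\epsilon)\sigma^{5/3}+C_\epsilon\beta$, which holds by homogeneity and strict convexity. ∎

### 4.3 Shape analysis of the exterior solutions

Let $V$ solve (4.2.1). On a ball $B(z,R)\subset\{|x|>r\}$, the function $CR^4(R^2-|x-z|^2)^{-4}$ is a supersolution for large $C$. Hence $V\le C|x|^{-4}$ for $|x|\ge5r/4$.

For $|z|\ge3r/2$, the function $C|z|^{-4}-V$ is then nonnegative on $B(z,|z|/6)$, and its Laplacian is $O(|z|^{-6})$. The Harnack and gradient estimates give $|\nabla V(z)|\le C|z|^{-5}$ whenever $V(z)>0$. Thus, with absolute constants,

$$\sigma\le C|x|^{-6},\qquad|\nabla\sigma|\le C|x|^{-7}\qquad(|x|\ge3r/2).\tag{4.3.1}$$

Next consider $(1-\vartheta)\phi^{\rm S}$, where $\vartheta$ is a real multiple of $|x|^{-1/2}$. Its Laplacian is $(12-\frac{63}4\vartheta)|x|^{-2}\phi^{\rm S}$. The right side of the equation is $12(1-\vartheta)^{3/2}|x|^{-2}\phi^{\rm S}$. The function is therefore a supersolution for $\vartheta\le0$. It is a subsolution for $0\le\vartheta\le3/8$, because $(1-\vartheta)^{3/2}\le(1-\vartheta)(1-\vartheta/2)$. Subtracting $\nu$ preserves subsolutions.

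The maximum principle on $|x|\ge2r$ now gives

$$V\le\big(1+C\sqrt{r/|x|}\big)\phi^{\rm S}.\tag{4.3.2}$$

If $V\ge\frac58\phi^{\rm S}$ on $|x|=2r$, it also gives

$$V\ge\big(1-\tfrac38\sqrt{2r/|x|}\big)\phi^{\rm S}-\nu.\tag{4.3.3}$$

### 4.4 Propagation from scale to scale

Let $\bar\rho(x)=\sum_j\omega_x(x_j)$. Here $\omega_x$ is a fixed smooth radial probability density on the unit ball, rescaled to $B(x,\epsilon_0|x|)$. By (4.3.1), we can fix $\epsilon_0\le1/4$ so that $|\int\omega_x\sigma-\sigma(x)|\le\rho^{\rm S}(x)/40$ for $|x|\ge2r$.

Let $\mathcal G_r$ be the event that $\bar\rho\ge\frac34\rho^{\rm S}$ on the whole sphere $|x|=2r$. This event depends only on the electron positions, so it can link the exterior problems at different radii. Fix $R_0$ such that $\rho^{\rm TF}\ge\frac45\rho^{\rm S}$ for $|x|\ge R_0Z^{-1/3}$.

**Lemma 5.** *Assume (3.2.1), and let $R_0Z^{-1/3}\le r\le r_0(A)$ with $r_0(A)$ small enough. With probability at least $1-Cr^{1/8}$, the event $\mathcal G_r$ occurs and the function $V$ of Lemma 4 satisfies (4.3.3) on $|x|\ge2r$.*

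*Proof.* By (4.2.2) and Markov's inequality, outside an event of probability $Cr^{1/8}$ we have $|\bar\rho-\sigma|\le\rho^{\rm S}/20$ on $2r\le|x|\le32r$.

Suppose this holds and $\mathcal G_r$ occurs. On $|x|=2r$ we then have $\sigma\ge0.7\rho^{\rm S}$, so $V\ge\frac58\phi^{\rm S}$. Thus (4.3.3) holds. On $|x|=32r$ it gives $V\ge(\frac{29}{32}-Cr)\phi^{\rm S}\ge0.9\phi^{\rm S}$, whence $\sigma\ge0.85\rho^{\rm S}$. So $\mathcal G_{16r}$ occurs. We have shown that

$$\mathbb P(\mathcal G_{16r}^c)\le\mathbb P(\mathcal G_r^c)+Cr^{1/8}.$$

To start the iteration, let $R_0\le Z^{1/3}r\le16R_0$. Since $\rho^{\rm S}$ is subharmonic, $\int\omega_x\rho^{\rm TF}\ge\frac45\rho^{\rm S}(x)$ on $|x|=2r$. Lemma 3 and (2.3.1) give

$$\mathbb E\sup_{|x|=2r}\Big|\bar\rho(x)-\int\omega_x\rho^{\rm TF}\Big|\le C(Zr^{-5/2}+r^{-4})\le Cr^{-11/2}.$$

Hence $\mathbb P(\mathcal G_r^c)\le Cr^{1/2}$ in this range. Summing the geometric series completes the proof. ∎

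### 4.5 The neutral atom

**Lemma 6.** *One has $E_Z-E_*\le C$. Every neutral ground state satisfies*

$$\rho(x)\le C\min\big\{Z^3,\ (Z/|x|)^{3/2},\ |x|^{-6}e^{-c|x|}\big\}.\tag{4.5.1}$$

*Proof.* Suppose $Z<N\le Z+C_0$ and $E_N-E_*\le A$. We claim that $I_N\le C(A)$. We may assume that $Z$ is large in terms of $A$, and that $I_N>0$, so that a ground state exists.

Lemma 5 provides a radius $r=r(A)$ with $\mathbb P(\mathcal G_r)\ge1/2$. In particular $\int_{r<|x|<3r}\rho\ge1/2$. Take $\chi$ equal to one on this shell and supported in $r/2\le|x|\le4r$. Then (3.2.2), (3.2.3) and Lemma 2 give

$$\tfrac14I_N\le C\int(w\chi^2+|\nabla\chi|^2)\rho\le C(A).$$

By (B), $E_{Z+C_0}=E_*$. Applying the claim $C_0$ times proves the first assertion.

Lemma 2 now gives (4.5.1) on any fixed ball. Since $I_Z\ge c_0$, (3.2.2) gives $\Delta\rho\ge c_0\rho$ outside a fixed ball. There $\rho$ is uniformly bounded and tends to zero at infinity. Comparison with $Ce^{-\sqrt{c_0}|x|}/|x|$ completes the proof. ∎

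## 5 Unified Phase-Space Law

From now on $\Psi$ is a neutral ground state. Consider a sequence of such states and of radii $r$ with

$$Zr\to\infty,\qquad r\to0,\qquad Z^{1/3}r\to\lambda\in[0,\infty].$$

Put $k=\min\{(Z/r)^{1/2},r^{-2}\}$ and $\hbar=1/(kr)$, so that $\hbar\to0$. The functions $k^{-2}\phi_Z(ry)$ converge, locally uniformly on $y\ne0$, to a positive function $\varphi$. When $\lambda=\infty$, the limit is $\phi^{\rm S}$.

Let $d\Sigma=2(2\pi)^{-3}dy\,d\xi$ and $\Omega=\{(y,\xi):|\xi|^2/2<\varphi(y)\}$. Denote the marginals of $1_\Omega\,d\Sigma$ by $\rho_\Omega(y)$ and $\tau_\Omega(\xi)$.

**Proposition 7.** *Along such a sequence, $k^{-3}\rho(ry)\to\rho_\Omega(y)$ in $L^1_{\rm loc}(\mathbb R^3\setminus\{0\})$. If $\lambda>0$, then also $r^{-3}\tau(k\xi)\to\tau_\Omega(\xi)$ in $L^1_{\rm loc}(\mathbb R^3)$.*

*Proof.* Fix a real, radial, normalized $g\in C_c^\infty(\mathbb R^3)$. Put $d=r\sqrt\hbar$ and $g_d=d^{-3/2}g(\cdot/d)$. With $e_s$ the two spin vectors, define

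$$f_{y,\xi,s}(x)=g_d(x-ry)\,e^{ik\xi\cdot x}e_s,\qquad F(y,\xi)=\tfrac12\sum_s\langle f_{y,\xi,s},\gamma f_{y,\xi,s}\rangle\in[0,1].$$

These vectors resolve the identity with the measure $(2\pi\hbar)^{-3}dy\,d\xi$. By Plancherel's theorem, the marginals of $F\,d\Sigma$ are mollifications, on scale $\sqrt\hbar$, of the two rescaled densities. Also,

$$2(2\pi)^{-3}\int|\xi|^2F(y,\xi)\,d\xi=k^{-5}\int\big\|\nabla\big(g_d(\cdot-ry)u\big)\big\|^2.\tag{5.1}$$

By Lemma 2, this is locally bounded on $y\neq0$, and the terms containing $\nabla g_d$ tend to zero. We first show that $F\to1_\Omega$ in $L^1_{\rm loc}(\mathbb R^6)$.

*The case $\lambda<\infty$.* Take a compact set on which $y\ne0$ and $\varepsilon:=|\xi|^2/2-\varphi(y)>0$. Uniformly on it, $\|(k^{-2}h-\varepsilon)f\|\to0$ for $f=f_{y,\xi,s}$. Since $|1-\sqrt{t_+}|\le|1-t|$, the spectral theorem gives

$$\langle f,\gamma f\rangle\le\frac2{\varepsilon k^2}\langle f,h_+^{1/2}\gamma h_+^{1/2}f\rangle+o(1).$$

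By Lemma 3, the integral of $F$ over the compact set is at most

$$C\hbar^3k^{-2}Z^2+o(1)\le C(Zr)^{-1/2}+o(1).$$

Where $\varepsilon<0$, the same argument applies to $1-\gamma$ and $h_-$. The remaining points form a null set.

*The case $\lambda=\infty$.* Let $\zeta\in C_c^\infty(\mathbb R^3\setminus\{0\})$ with $0\le\zeta\le1$. Apply Lemmas 4 and 5 at radius $r/L$, with $L$ large and fixed. On the support of $\zeta(\cdot/r)$ we always have $\sigma\le C\rho^{\rm S}$. With probability tending to one, (4.3.2) and (4.3.3) give $\sigma/\rho^{\rm S}=1+O(L^{-1/2})+o(1)$ there. Pass to the limit in (4.2.2) and (4.2.3), and then let $L\to\infty$ and $\epsilon\to0$. This gives

$$r^3\int\zeta(x/r)\rho\to\int\zeta\rho^{\rm S},\qquad\limsup\frac{r^7}2\int\zeta(x/r)\|\nabla u\|^2\le c_{\rm TF}\int\zeta\,(\rho^{\rm S})^{5/3}.$$

Let $F_\infty$ be a weak-\* limit point of $F$. By (5.1), no mass escapes to $|\xi|=\infty$. So $F_\infty\,d\Sigma$ has $y$-marginal $\rho^{\rm S}$, and its kinetic energy density is at most $c_{\rm TF}(\rho^{\rm S})^{5/3}$. Among functions with values in $[0,1]$ and this marginal, that value is the minimum, and only $1_\Omega$ attains it. Hence $F_\infty=1_\Omega$. For functions with values in $[0,1]$, weak-\* convergence to an indicator implies convergence in $L^1_{\rm loc}$.

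*Removing the mollification.* For a bounded measurable $\Omega_0\subset\Omega$, let

$$\gamma_0=(2\pi\hbar)^{-3}\sum_s\iint_{\Omega_0}|f_{y,\xi,s}\rangle\langle f_{y,\xi,s}|\,dy\,d\xi.$$

Then $0\le\gamma_0\le1$, so $\gamma\gamma_0\gamma\le\gamma$. In Hilbert–Schmidt norm,

$$\|\gamma_0^{1/2}-\gamma\gamma_0^{1/2}\|_2^2\le\operatorname{Tr}\gamma_0(1-\gamma)=\hbar^{-3}\iint_{\Omega_0}(1-F)\,d\Sigma=o(\hbar^{-3}).$$

The map sending $B$ to the square root of the density of $BB^*$ is a contraction from the Hilbert–Schmidt class to $L^2$. This holds in position and in momentum space. The densities $\rho_0,\tau_0$ of $\gamma_0$ therefore satisfy

$$\int(\sqrt{\rho_0}-\sqrt\rho)_+^2+\int(\sqrt{\tau_0}-\sqrt\tau)_+^2=o(\hbar^{-3}).$$

After rescaling, $\rho_0$ and $\tau_0$ converge in $L^1$ to the marginals of $1_{\Omega_0}d\Sigma$. Letting $\Omega_0$ exhaust $\Omega$, we find that

$$\big(\rho_\Omega-k^{-3}\rho(r\,\cdot)\big)_+\to0,\qquad\big(\tau_\Omega-r^{-3}\tau(k\,\cdot)\big)_+\to0$$

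in the stated spaces, the second when $\lambda>0$.

It remains to exclude excess mass. For $y$ in a compact annulus, (5.1) shows that $\{|\xi|>L\}$ has $F\,d\Sigma$-mass $O(L^{-2})$. If $\lambda>0$, then $\hbar\le Cr$, and (4.5.1) shows that $\{|y|>L\}$ has mass $O(L^{-3})$. So the masses of the mollified marginals converge on annuli in $y$ and on balls in $\xi$, respectively. Slightly enlarging these sets gives the required upper bounds for the unmollified masses. ∎

For $\lambda=\infty$ the momentum marginal is explicit:

$$\boxed{\tau_\Omega(\xi)=\Big(\frac{81}{8\pi}\Big)^{1/2}|\xi|^{-3/2},\qquad\int(\tau_\Omega-1)_+\,d\xi=\frac{27}2.}\tag{5.2}$$

## 6 The Core–Halo Theorem for Atoms

In this section $\rho$ and $\tau$ are the densities, of mass $Z$, of arbitrary ground states of $\mathsf H_Z$. The order $q$ is fixed and $Z\to\infty$. Put $b_0=64/(27\pi^3)$.

**Theorem 1 (Position space).**

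$$P_q(\rho)\ \begin{cases}\asymp1,&0<q<1/2,\\ \sim3\pi\sqrt{6\pi}\,\ln Z,&q=1/2,\\ \sim A_qZ^{2q-1},&1/2<q<2,\\ \sim b_0Z^3\ln Z,&q=2,\\ \sim B_qZ^{3q-3},&q>2.\end{cases}$$

*Proof.* Every sequence with $Zr\to\infty$ and $r\to0$ has a subsequence to which Proposition 7 applies. On the shell $r<|x|<2r$ we have $\rho\le Ck^3$ and $\rho^{\rm TF}\asymp k^3$. Consequently, for each $\epsilon>0$ there is an $L$ such that

$$\bigg|\frac{\int_{r<|x|<2r}\rho^q}{\int_{r<|x|<2r}(\rho^{\rm TF})^q}-1\bigg|\le\epsilon\qquad\text{whenever }L/Z\le r\le1/L.\tag{6.1}$$

By (4.5.1), the region $|x|\le L/Z$ contributes $O_L(Z^{3q-3})$ to $P_q(\rho)$, and the region $|x|\ge1/L$ contributes $O_L(1)$. For $1/2\le q\le2$, both are negligible compared with

$$\int_{L/Z<|x|<1/L}(\rho^{\rm TF})^q=Z^{2q-1}\int_{LZ^{-2/3}<|y|<Z^{1/3}/L}\varrho^q.$$

The last integral tends to $A_q$ for $1/2<q<2$. For $q=2$ it is asymptotic to $4\pi\kappa^2\cdot\frac23\ln Z=b_0\ln Z$. For $q=1/2$ it is asymptotic to $4\pi(243\pi/8)^{1/2}\cdot\frac13\ln Z$. Summing (6.1) over dyadic shells proves the three middle cases.

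For $q<1/2$, the upper bound follows from (4.5.1). The lower bound follows from (6.1) on one fixed shell.

Finally, $|\nabla\sqrt\rho|\le\|\nabla u\|$, so Lemma 2 bounds $(Z^{-3}\rho(\cdot/Z))^{1/2}$ in $H^1_{\rm loc}$. By Rellich's theorem, the convergence in (D) holds in $L^1_{\rm loc}$. The rescaled densities are dominated by $C(1+|y|)^{-3/2}$, which lies in $L^q$ for $q>2$. This proves the last case. ∎

**Theorem 2 (Momentum space).**

$$P_q(\tau)\ \begin{cases}\sim\tilde A_qZ^{2-q},&3/5<q<2,\\ \sim27\ln Z,&q=2,\\ \asymp1,&q>2.\end{cases}$$

*Proof.* We have no sharp pointwise bound for $\tau$, so we work with $G(t)=\int(\tau-t)_+$. For $q>1$,

$$P_q(\tau)=q(q-1)\int_0^\infty t^{q-2}G(t)\,dt.\tag{6.2}$$

We use a splitting due to Rumin [21]. Let $\chi$ rise linearly in $|x|$ from zero at $R$ to one at $2R$, and be constant on either side. Since $\gamma\le1$, the Fourier transform of $(1-\chi)u$ has squared norm at most $CR^3$ at every momentum. For $R=ct^{1/3}$ with $c$ small, it follows that

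$$(\tau(p)-t)_+\le2\|\widehat{\chi u}(p)\|^2.$$

By (3.2.3) and (4.5.1), $\int\|\nabla(\chi u)\|^2\le CR^{-7}$ for $R\le1$. Plancherel's theorem now gives

$$G(t)\le\frac Ct\,e^{-ct^{1/3}}\quad(t>0),\qquad\int_{|p|>Lt^{-2/3}}(\tau-t)_+\le\frac C{L^2t}\quad(0<t\le1).\tag{6.3}$$

Suppose $Zt\to\infty$ and $t\to0$. Apply Proposition 7 with $r=t^{1/3}$ and $k=t^{-2/3}$. The second bound in (6.3) controls large $\xi$, so (5.2) gives

$$tG(t)=\int\big(r^{-3}\tau(k\xi)-1\big)_+\,d\xi\longrightarrow\frac{27}2.$$

Thus for each $\epsilon>0$ there is an $L$ such that $|tG(t)-\frac{27}2|\le\epsilon$ for $L/Z\le t\le1/L$.

For $q=2$, the other values of $t$ contribute $O_L(1)$ to (6.2), by $G\le Z$ and (6.3). Hence $P_2(\tau)\sim27\ln Z$. For $q>2$, the upper bound follows from (6.3), and one fixed interval of small $t$ gives the lower bound.

For the remaining case, take $r=Z^{-1/3}$ in Proposition 7. The probability densities $f_Z(\xi)=Z\tau(Z^{2/3}\xi)$ converge to $\tilde\varrho$ in $L^1$. By (6.3), $\int(f_Z-t)_+\le\min\{1,C/t\}$. So $P_q(f_Z)$ is bounded for $1\le q<2$.

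Taking $\chi=1$ in (3.2.3) gives $\int|p|^2\tau\le2\int U\rho\le CZ^{7/3}$, that is, $\int|\xi|^2f_Z\le C$. By Hölder's inequality, $P_q(f_Z)$ is then bounded for $3/5<q<1$ as well. Interpolation with the $L^1$ convergence gives $P_q(f_Z)\to\tilde A_q$ throughout $3/5<q<2$. ∎

**Theorem 3 (Entropy and complexity of heavy atoms).** *The Shannon entropies satisfy*

$$H_1(\rho)=-\ln Z+S+o(1),\qquad H_1(\tau)=2\ln Z+\tilde S+o(1).$$

*In particular, Gadre's law holds asymptotically:*

$$\boxed{H_1(\rho)+H_1(\tau)=\ln Z+S+\tilde S+o(1).}$$

*For $q>3/5$, the complexities behave as follows.*

| Order | $C_q(\rho)$ | $C_q(\tau)$ |
|---|---|---|
| $3/5<q<1$ | $\to e^SA_{2q}A_q^{-2}$ | $\to e^{\tilde S}\tilde A_{2q}\tilde A_q^{-2}$ |
| $q=1$ | $\sim b_0e^S\ln Z$ | $\sim27e^{\tilde S}\ln Z$ |
| $1<q<2$ | $\sim e^SB_{2q}A_q^{-2}\,Z^{2q-2}$ | $\asymp Z^{2q-2}$ |
| $q=2$ | $\sim e^SB_4b_0^{-2}\,Z^2/\ln^2Z$ | $\asymp Z^2/\ln^2Z$ |
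| $q>2$ | $\sim e^SB_{2q}B_q^{-2}\,Z^2$ | $\asymp Z^2$ |

*Proof.* Let $f_Z$ be either of the probability densities $Z^{-2}\rho(Z^{-1/3}\,\cdot)$ and $Z\tau(Z^{2/3}\,\cdot)$. By Theorems 1 and 2, the convex functions $q\mapsto P_q(f_Z)$ converge near $q=1$ to the smooth function $A_q$ or $\tilde A_q$. Their derivatives at $q=1$, which equal $-H_1(f_Z)$, therefore converge too. Undoing the rescaling gives the entropy formulas. The table follows by inserting these formulas and Theorems 1 and 2 into the definition of $C_q$. ∎

## 7 Physical Interpretation and Universality

### 7.1 Emergence of a core

For $q>1$, the proofs locate the set responsible for the numerator $P_{2q}$. In position space, all but an arbitrarily small fraction of it comes from a ball of radius $L/Z$. In momentum space, (6.3) shows that the same is true of a set $\{\tau>t\}$ with $t$ fixed and small.

Each of these sets holds a bounded number of electrons on average. Each occupies a fraction $O(Z^{-2})$ of the effective volume $e^{H_1}$, which is determined by the bulk of the electrons. Heavy atoms thus develop the shrinking core that appears in the optimization problem of [3], although their halo is not flat.

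### 7.2 Position and momentum

The two growth laws come from opposite ends of the atom. The Coulomb singularity produces the position profile $|x|^{-3/2}$ for $Z^{-1}\ll|x|\ll Z^{-1/3}$. The Sommerfeld tail produces the momentum profile $|p|^{-3/2}$ for $1\ll|p|\ll Z^{2/3}$.

The exponents agree, and both ranges span a factor $Z^{2/3}$. This explains why the two columns of Theorem 3 have the same order. The exponent $3/2$ is also the threshold of square integrability in three dimensions. This places the LMC measure exactly at the transition between bounded complexity and power growth.

## 8 Conclusions and Future Perspectives

For nonrelativistic neutral atoms, the LMC shape complexity grows logarithmically with $Z$ in both spaces. The measures $C_q$ with $q>1$ grow like powers of $Z$, with a logarithmic correction at $q=2$. These statements are asymptotic, and we have obtained no error bounds for the nuclear charges of the periodic table.

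Several questions remain. For $q>1$ we have determined only the order of $C_q(\tau)$. Its numerator is governed by the outermost electrons, so the prefactor may oscillate with the filling of shells. Momentum orders $q\le3/5$ require finer control of the fastest electrons. It would also be interesting to treat molecules, and relativistic atoms, where the stronger singularity at the nucleus should change the behavior at large $q$.

## References

1. R. López-Ruiz, H. L. Mancini and X. Calbet, *Phys. Lett. A* 209 (1995) 321.
2. R. G. Catalán, J. Garay and R. López-Ruiz, *Phys. Rev. E* 66 (2002) 011102.
3. A. Sharma, A unified discrete and continuous theory of core–halo complexity maximizers, arXiv:2607.17907.
4. S. R. Gadre, *Phys. Rev. A* 30 (1984) 620; S. R. Gadre, S. B. Sears, S. J. Chakravorty and R. D. Bendale, *Phys. Rev. A* 32 (1985) 2602.
5. K. Ch. Chatzisavvas, Ch. C. Moustakidis and C. P. Panos, *J. Chem. Phys.* 123 (2005) 174111.
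6. C. P. Panos, K. Ch. Chatzisavvas, Ch. C. Moustakidis and E. G. Kyrkou, *Phys. Lett. A* 363 (2007) 78.
7. K. D. Sen, C. P. Panos, K. Ch. Chatzisavvas and Ch. C. Moustakidis, *Phys. Lett. A* 364 (2007) 286.
8. E. H. Lieb and B. Simon, *Adv. Math.* 23 (1977) 22.
9. E. H. Lieb, *Rev. Mod. Phys.* 53 (1981) 603.
10. A. Iantchenko, E. H. Lieb and H. Siedentop, *J. Reine Angew. Math.* 472 (1996) 177.
11. V. Ivrii, Thomas–Fermi approximation to electronic density, arXiv:1911.03510; Upper estimates for electronic density in heavy atoms and molecules, arXiv:1906.00611.
12. V. von Conta and H. Siedentop, *Markov Process. Related Fields* 21 (2015) 433.
13. J. P. Solovej, *Ann. of Math.* 158 (2003) 509.
14. OpenAI, Uniform excess charge for Coulomb molecules and the outer radius of neutral atoms, preprint (2026), github.com/openai/math.
15. OpenAI, Generalized ionization energies for full Coulomb atoms; Generalized outer-electron radii of neutral Coulomb atoms, preprints (2026), github.com/openai/math.
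16. E. H. Lieb and R. Seiringer, *The Stability of Matter in Quantum Mechanics*, Cambridge University Press, 2010.
17. J. P. Solovej and W. L. Spitzer, *Commun. Math. Phys.* 241 (2003) 383; arXiv:math-ph/0208044.
18. M. Hoffmann-Ostenhof and T. Hoffmann-Ostenhof, *Phys. Rev. A* 16 (1977) 1782.
19. M. Aizenman and B. Simon, *Comm. Pure Appl. Math.* 35 (1982) 209.
20. C. L. Fefferman and L. A. Seco, *Proc. Natl. Acad. Sci. USA* 86 (1989) 3464.
21. M. Rumin, *Duke Math. J.* 160 (2011) 567.
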